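\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Nested Cost-aware Cascading Bandits:\\ A $K^{\eps}$-Approximation for AND--OR Trees of Every Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study cost-aware cascading bandits in which success is decided by an AND--OR tree over $K$ independent arms. The offline problem is the classical one of evaluating a read-once formula at minimum expected cost. Ratio rules solve it at depths one and two, while the standard guarantee for deeper trees is a factor of $K$. For every fixed depth and every $\eps>0$, we give a randomized polynomial-time policy whose expected cost is within $O(K^\eps)$ of the optimal adaptive policy. Costs and probabilities are arbitrary, and the answer is always correct. For the net reward objective, we asymptotically match every policy that pays $K^\eps$ times our prices. The main tool is an efficient policy, called a scout, that leaves every cheaper policy with almost no advantage in predicting its progress. For the online setting, we obtain a polynomial-time learner whose $O(K^\eps)$-approximate regret is bounded independently of the horizon.
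\end{abstract}

\section{Introduction}
In this paper, we ask whether costly sequential examination remains tractable when the condition for success is nested. In the cost-aware cascading bandits (CCB) model of Zhou, Gan, Yang and Shen~\cite{zhou}, an agent pays to examine Bernoulli arms one by one and is rewarded if some examined arm is in state 1. The optimal offline policy, UCR-T1, sorts the arms by success probability per unit cost and drops those below one. The condition for success there is a single OR. We allow a tree of AND and OR gates, which both applications in~\cite{zhou} lead to.

\begin{itemize}
\item[1)] \emph{Multi-hop spectrum access.} A packet can be sent if, on some route, every hop has some channel that is idle at both of its ends. With disjoint routes, this is a tree of depth four, and every probe costs energy.
\item[2)] \emph{Combination treatments.} A regimen is usable if each of its components has some drug that passes all of its screening tests. A doctor looks for one usable regimen and pays for each test.
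\end{itemize}

In such trees it can be very wasteful to finish one subtree before starting the next. Expensive work on one hop is lost if another hop fails, so the agent should first gather cheap, inconclusive evidence on all of them. Which evidence is useful depends on the rest of the tree. The offline problem has a long history, and the existence of good approximation algorithms for it is posed as an open question in~\cite{hklw}.

We make three contributions.
\begin{itemize}
\item[1)] For every fixed depth and $\eps>0$, we give a polynomial-time $O(K^\eps)$-approximation to the optimal adaptive policy (Theorem~\ref{thm:main}). To the best of our knowledge, no such guarantee was known for any depth above two. We also obtain a counterpart of UCR-T1 for the net reward (Theorem~\ref{thm:net}).
\item[2)] We show that every tree of fixed depth has an efficient \emph{scout} (Theorem~\ref{thm:ind}). A scout is built without reference to the surrounding tree, and it incurs only a small additive error in probability. This lets us combine many subtrees without multiplying their approximation factors.
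\item[3)] We give an efficient learner for unknown statistics with bounded approximate regret (Theorem~\ref{thm:online}).
\end{itemize}
The degree of the running time grows quickly with the depth and with $1/\eps$. We do not settle whether a constant or logarithmic ratio is possible, nor the case of unbounded depth.

\section{Related Literature}
Cascading bandits were introduced in~\cite{kveton}, and costs were added in~\cite{zhou}. Agarwal et al.~\cite{agnz} turn offline approximation algorithms for monotone stochastic problems into online learners. Harada, Kawase and Sumita~\cite{hks} obtain $\tilde O(\sqrt{KT})$ regret for evaluating any Boolean function with normalized costs, by a dynamic program that can take exponential time. For nested cascades, the missing ingredient is thus an efficient offline policy.

The offline problem is known as satisficing search in AND--OR trees, sequential testing of series-parallel systems, and stochastic evaluation of read-once formulas~\cite{simon,unluyurt}. A depth-first ratio rule is optimal at depth two~\cite{boros,greiner}. On deeper trees, both depth-first policies and fixed lists can be arbitrarily far from optimal~\cite{greiner}. Pulling arms in order of increasing cost is a $K$-approximation for every Boolean function~\cite{kaplan}. The logarithmic ratio of~\cite{dhk} requires both a short CNF and a short DNF, which AND--OR trees generally lack.

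Other guarantees use different benchmarks. Happach, Hellerstein and Lidbetter~\cite{happach} approximate the best \emph{non-adaptive} policy within a factor of 8 in pseudo-polynomial time, but that policy can be polynomially worse than the adaptive optimum~\cite{hklw}. Charikar et al.~\cite{charikar} compete with the cheapest certificate on worst-case inputs.

Our proofs borrow several ideas. Lemma~\ref{lem:basic}(d) is the product theorem for decision trees of Nisan, Rudich and Saks~\cite{nrs}. Nested simulation of a stopping problem is sparse sampling~\cite{kmn}. The doubling of budgets in Section~\ref{sec:finish} is standard in stochastic evaluation; see~\cite{ggn}. The definition of a scout is modeled on Rosenblatt's strong mixing coefficient~\cite{rosenblatt}.

\section{System Model and Problem Formulation}
In step $t$, arm $i\in[K]$ has a state $X_{i,t}\sim\mathrm{Bernoulli}(\theta_i)$ and a cost $Y_{i,t}\in[0,1]$ with mean $c_i>0$. These pairs are independent across arms and i.i.d.\ across steps. The agent knows a rooted tree $f$ whose leaves are the $K$ arms and whose internal nodes are AND and OR gates of any fan-in. Its depth is the largest number of gates on a path from the root. Negated arms are covered by replacing $\theta_i$ with $1-\theta_i$.

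A \emph{policy} pulls arms adaptively and may use random coins. A pull replaces a leaf by its observed state. The resulting tree is the \emph{residual}, and from now on trees may have constant leaves. A tree is \emph{certified} if it equals 1 whatever the states of its unpulled arms. We consider two objectives:
\[
\OPT=\min_{\text{policies that determine }f}\Eb[\cost],\qquad
r^*(c)=\max_{\text{policies}}\big(\Pb[f\text{ is certified}]-\Eb[\cost]\big).
\]
When $f$ is one OR gate, $r^*(c)$ is the optimal net reward of~\cite{zhou}. In general, the loss $1-r^*(c)$ equals $\OPT$ for $f\vee z$, where the extra arm $z$ has cost 1 and is surely in state 1. Observed costs say nothing about unpulled arms, so offline we treat each cost as the constant $c_i$.

A policy has \emph{budget} $b$ if it never spends more than $b$. For a tree $g$, define
\[
V_b(g)=\max_{\text{budget }b}\Pb[g\text{ is certified}],\qquad
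\ell_B(g)=\min_{\text{policies}}\Eb\big[\cost/B+\one\{g\text{ is not certified}\}\big].
\]
Both lie in $[0,1]$, and $V_0$ is the indicator of being certified. A policy for a tree induces a policy for each subtree, which samples the other arms privately.

\section{Offline Policy}
We first assume that all $\theta_i$ and $c_i$ are known rational numbers.

\begin{Theorem}\label{thm:main}
Fix $d$ and $\eps>0$. There is a randomized polynomial-time policy that, on every tree $f$ of depth at most $d$, always determines $f$ and has expected cost $O(K^\eps)\cdot\OPT$.
\end{Theorem}

\begin{Theorem}\label{thm:net}
Fix $d$, $\eps>0$ and $C$. There is a randomized polynomial-time policy whose expected net reward, on every tree of depth at most $d$ with sufficiently many arms, is at least
\[
(1-K^{-\eps/2})\,r^*(K^\eps c)-K^{-C}.
\]
\end{Theorem}

Both follow from a stronger statement that can be proved by induction on the depth.

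\subsection{Profiles and Scouts}
\paragraph{Conventions.} Let $N\ge K$ be larger than a suitable constant, and assume $\eps<1$. A number is \emph{admissible} if it lies in $[N^{-C},N^C]$ for a constant $C$. It is \emph{dyadic} if it is an integer power of two. \emph{Efficient} means polynomial time in $N$ and the input length. The depth, $\eps$, $C$ and the number $m$ of stages below are constants, and all implied constants and exponents may depend on them.

We often \emph{estimate} the mean of a polynomially bounded output of an efficient procedure, possibly started in the middle of a run. Simulation achieves any inverse-polynomial additive accuracy, and we always take the accuracy much finer than the thresholds involved. Estimates are stored and reused, and simulations are nested only to constant depth. For a request of $n$ bits, we use enough samples to make the failure probability at most $2^{-N}8^{-n}$. Thus, with probability at least $1-2^{-N}$, the lazily generated table of \emph{all} possible estimates is accurate. This table is independent of the arm states. We fix an accurate table until Section~\ref{sec:finish}.

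A \emph{payoff} $\phi$ is either $V_0$ (the \emph{positive} payoff) or $\ell_B$ with $B$ admissible (a \emph{negative} payoff). A negative payoff rewards the discovery that a tree is false or too expensive to certify. The relaxations of $V_B$ and $\ell_B$ are
\[
V_B^{[\eps]}=V_{N^\eps B}\ge V_B,\qquad \ell_B^{[\eps]}=\ell_{N^{-\eps}B}\ge\ell_B .
\]

\begin{Definition}
An $m$-stage policy enters stage 1 and may quit before any later stage. It receives $\phi$ of its final residual if it never quits, and 0 otherwise. Let $q$ be its expected payoff and $\sigma_j$ its probability of entering stage $j$. The policy \emph{meets the profile} $(b_j,\gamma_j)_{j\le m}$ if, for every $j$, stage $j$ has budget $b_j$ and $q\ge\gamma_j\sigma_j$.
\end{Definition}

Thus $\gamma_j\le1$ is the payoff promised upon entering stage $j$. All entries of a profile are admissible, except that $b_j=0$ is allowed for $j\ge2$.

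\begin{Definition}\label{def:scout}
Let $b_1\le\dots\le b_m$ be admissible. A \emph{scout} for $g$ with slack $R$ and error $\eta$ is an $m$-stage policy that never quits and outputs a bit $e$, together with \emph{summaries} $Z_1,\dots,Z_m$. The summary $Z_k$ is a function of the pulls and coins of the first $k$ stages and determines $Z_{k-1}$, and $Z_m$ determines $e$. We require:
\begin{itemize}
\item[(S1)] Stage $k$ has expected cost at most $Rb_k$.
\item[(S2)] The final residual $\bar g$ is certified if $e=1$, and $\Eb[\one\{e=0\}V_{b_m}(\bar g)]\le\eta$.
\item[(S3)] For every $k$, every $\psi=\psi(Z_m)\in[-1,1]$ and every $k$-test $a$,
\[
\big|\Eb\big[a\,(\psi-\Eb[\psi\mid Z_k])\big]\big|\le\eta .
\]
\end{itemize}
A \emph{$k$-test} is a $[-1,1]$-valued output of a policy for $g$ that has budget $b_k$, is told $Z_k$, and runs on the same arm states as the scout.
\end{Definition}

Summaries and tests appear only in the analysis and need not be efficiently computable.

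\begin{Theorem}\label{thm:ind}
For every $d$, the following hold on trees of depth at most $d$, for all constants $\eps,m,C$.
\begin{itemize}
\item[$(\mathrm P_d)$] Given a profile $(b_j,\gamma_j)_j$ that some policy meets with payoff $\phi$, we can efficiently construct an efficient policy that meets $(N^\eps b_j,N^{-\eps}\gamma_j)_j$ with payoff $\phi^{[\eps]}$.
\item[$(\mathrm S_d)$] For some constant $\delta>0$, given $b_1\le\dots\le b_m$, we can efficiently construct an efficient scout with slack $N^\eps$ and error $N^{-\delta}$.
\end{itemize}
\end{Theorem}

At depth 0 there is at most one arm. Every staged policy is a mixture of a bounded number of deterministic ones, so a linear program gives $(\mathrm P_0)$. For $(\mathrm S_0)$, pull the arm in the first stage whose budget covers its cost, if there is one. Let $Z_k$ be the history and let $e$ indicate certification. No test can afford the arm before the scout pulls it, so the error is 0.

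Assuming both statements for $d-1$, we prove $(\mathrm S_d)$ in Section~\ref{sec:scout}. Sections~\ref{sec:prep}--\ref{sec:add} then prove $(\mathrm P_d)$, first for the positive payoff and afterwards for negative payoffs.

\subsection{Tools}
The five lemmas below are proved in the appendices.

\begin{Lemma}\label{lem:basic}
Let $g$ be a tree, and let $g_1,\dots,g_n$ be trees on disjoint arms. Primes denote residuals.
\begin{itemize}
\item[(a)] Under any policy, $\Eb V_b(g')\ge V_b(g)$ and $\Eb\ell_B(g')\le\ell_B(g)$.
\item[(b)] For $0<\tau\le B$, we have $1-V_\tau\le\ell_\tau$ and $(\tau/B)\ell_\tau\le\ell_B\le\tau/B+1-V_\tau$.
\item[(c)] $\ell_B(\bigvee_i g_i)\ge\prod_i\ell_B(g_i)$ and $1-\prod_i(1-\ell_B(g_i))\le\ell_B(\bigwedge_i g_i)\le\sum_i\ell_B(g_i)$.
\item[(d)] Let $p_i$ be the largest probability with which a policy for $g_i$ of budget $b$ ends in a given set $G_i$ of residuals. A joint policy of budget $b$ ends in $\prod_iG_i$ with probability at most $\prod_ip_i$.
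\item[(e)] Let $y_i$ take values in $[0,1]$, and let $w_i=\max\Eb[y_i(g_i')-\cost/b]$ over policies for $g_i$ of budget $b$. A joint policy of budget $b$ satisfies $\Pb[\sum_iy_i(g_i')\ge L]\le2^{-L}\exp(1+\sum_iw_i)$.
\end{itemize}
\end{Lemma}

The next lemma says that an adaptive observer who cannot predict any one of many rare events cannot predict any bounded function of them.

\begin{Lemma}\label{lem:pool}
Let $\omega_1,\dots,\omega_n$ be independent with finite ranges, and let $Z_i$ be a function of $\omega_i$ with a distinguished value $\bot$. An observer makes a bounded number of observations, each an adaptively chosen function of a single $\omega_i$. Let $p_i$ be the final posterior probability of $Z_i\ne\bot$, and let $S=\sum_i\Eb p_i^2$. Then every $\psi=\psi(Z_1,\dots,Z_n)\in[-1,1]$ satisfies
\[
\Eb\big|\Eb[\psi\mid\text{observations}]-\Eb\psi\big|\le9\sqrt S .
\]
\end{Lemma}

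The remaining three lemmas are consequences of $(\mathrm P_d)$ for trees of depth at most $d$, and they hold for all constants $\eps$ and $C$. A \emph{proxy} for a payoff $\phi$ is an efficiently computable $\hat\phi\ge0$ with $N^{-\eps}\phi-N^{-C}\le\hat\phi\le\phi$. The positive payoff is its own proxy. Lemma~\ref{lem:cert}, which uses only the positive case of $(\mathrm P_d)$, supplies proxies for negative payoffs.

\begin{Lemma}\label{lem:price}
Fix a payoff $\phi$, stage budgets $b_j$, prices $\kappa_j\in[0,N^C]$ and fees $a_j\in[0,1]$ with $a_1=0$. Charge a policy $a_j+\kappa_j\cdot(\text{cost of stage }j)$ for each stage $j$ that it enters. Let $W$ be the maximum of expected payoff minus expected charge. An efficient algorithm returns either nothing or an efficient policy with budgets $N^\eps b_j$. The expected payoff $q$ of a returned policy, measured by a proxy for $\phi^{[\eps]}$, is admissible, and its expected charge is at most $N^\eps q$. If $W\ge N^{-C}$, a policy is returned and $q\ge N^{-\eps}W$.
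\end{Lemma}

\begin{Lemma}\label{lem:exh}
Let $s$ be $V_0$, $V_B$ or $\ell_B$, and let $B,b,\lambda$ and $\beta\le1$ be admissible. There is an efficient policy \textsc{Exhaust}$(s,\beta,b,\lambda)$ that ends in success or failure, such that:
\begin{itemize}
\item[(i)] On success, the residual has $s^{[\eps]}\ge N^{-\eps}\beta$.
\item[(ii)] On failure, every policy of budget $b$ started from the residual ends with $s\ge\beta$ with probability at most $\Eb[\cost]/\lambda+N^{-C}$.
\item[(iii)] The expected cost of \textsc{Exhaust} is at most $N^\eps\lambda\beta^{-1}\Pb[\text{success}]$.
\end{itemize}
\end{Lemma}

\textsc{Exhaust} times out with probability at most $\exp(-N)$. We count this as a failure to which (ii) does not apply. We suppress this event below, since it is absorbed by our inverse-polynomial error terms.

\begin{Lemma}\label{lem:cert}
For admissible $B$ there is an efficient policy \textsc{Certify}$(B)$ with
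\[
\Eb[\cost]\le N^\eps B\,\Pb[\text{certified}],\qquad
\Eb[\cost]/B+\Pb[\text{not certified}]\le N^\eps(\ell_B(g)+N^{-C}).
\]
If it stops uncertified, every policy of budget $B$ certifies the residual with probability at most $\Eb[\cost]/B+N^{-C}$. Moreover, $\ell_B$ has a proxy.
\end{Lemma}

\subsection{Construction of Scouts}\label{sec:scout}
Let $g$ be a gate whose children $g_1,\dots,g_n$ have depth at most $d-1$. We process the children independently and give each a bit $e_i$. The output $e$ is the gate applied to these bits. Child $i$ \emph{deviates}, an event denoted by $D_i$, if $e_i=1$ under an OR gate or $e_i=0$ under an AND gate. The scout searches for children that are likely to deviate and follows those recursively.

Let $R=N^{\eps/(4m+2)}$. By $(\mathrm S_{d-1})$, residuals of children have scouts with slack $R$ and an error $\eta'$ that is a negative power of $N$. We may assume $\eta'\ge1/R$. Put
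\[
\beta_m=1,\qquad \beta_k=\zeta\beta_{k+1}^2\quad(0\le k<m),\qquad \beta=\beta_0,
\]
where $\zeta=N^{-\delta_0}$ and the constant $\delta_0>0$ is so small that $\beta^6\ge\eta'$. Define
\[
\text{OR: }\ B_k=R^{4(m+1-k)}b_m,\ \ s_k=V_{B_k/R};\qquad
\text{AND: }\ B_k=R^{4k}b_m,\ \ s_k=\ell_{R^3B_k}.
\]
We apply Lemmas~\ref{lem:exh} and~\ref{lem:cert} at depth $d-1$, with their factor $N^\eps$ set to $1/\beta$ and their additive error set to $N^{-2}$.

\begin{algorithm}[ht]
\caption{Processing of child $i$}\label{alg:child}
\begin{algorithmic}[1]
\State Mark the child as \emph{waiting}.
\For{stage $k=1,\dots,m$}
\If{the child has already arrived} run stage $k$ of its inner scout.
\ElsIf{$k<m$}
\State Run \textsc{Exhaust}$(s_k,\beta_k,b_k,b_k/\zeta)$. On success, the child \emph{arrives} and stops waiting.
\State On arrival, build an \emph{inner scout} for the residual with budgets $(b_1,\dots,b_{m-1},B_k)$, and run its first $k$ stages.
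\Else{} run \textsc{Certify}$(B_m)$.
\EndIf
\EndFor
\State Let $e_i$ be the inner scout's bit if the child arrived, and $\one\{g_i\text{ is certified}\}$ otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Two basic bounds.} Condition on an arrival in stage $k$. Under an OR gate, the residual has $V_{B_k}\ge\beta^2$. Lemma~\ref{lem:basic}(a) and (S2) then give $\Pb[e_i=1]\ge\beta^2-\eta'$. Under an AND gate, the residual has $\ell_{\beta R^3B_k}\ge\beta^2$. The inner scout costs at most $mRB_k$ in expectation, so $\Pb[e_i=0]\ge\beta^2-m/(\beta R^2)$. In both cases the conditional probability of $D_i$ is at least $\beta^2/2$. Hence
\begin{equation}\label{eq:arr}
\alpha_i:=\Pb[i\text{ arrives}]\le2\beta^{-2}\Pb[D_i].
\end{equation}
Let $\bar g_i$ be the final residual of child $i$. Under an AND gate, for $0\le k<m$ and $\tau\le2B_{k+1}/R$,
\begin{equation}\label{eq:and}
\Eb\big[\one\{i\text{ is waiting after stage }k,\ D_i\}\,V_\tau(\bar g_i)\big]\le\eta'\alpha_i+3R^{-1}\Pb[D_i]\le5\beta^4\,\Pb[D_i].
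\end{equation}
Here we use (S2) if the child arrives later, and Lemma~\ref{lem:cert} if it never arrives.

\paragraph{Too many deviations.} Let $\mu=\sum_i\Pb[D_i]$. Before pulling any arm, we estimate $\mu$ and proceed as follows.

Under an OR gate, if the estimate is at least $4\ln N$, we keep only the shortest prefix of children for which this remains true. Then $\Pb[e=0]\le1/N$.

Under an AND gate, we return the empty scout, with $e=0$ and constant summaries, in two cases. In each case we must check that $V_{b_m}(g)$ is small.
\begin{itemize}
\item The estimate of $\mu$ is at least $4\ln N$. Lemma~\ref{lem:basic}(a) and \eqref{eq:and} with $k=0$ give $1-V_{b_m}(g_i)\ge\Pb[D_i]/2$. By Lemma~\ref{lem:basic}(d), $V_{b_m}(g)\le\exp(-\mu/2)\le1/N$.
\item The estimated total cost of the calls to \textsc{Certify} exceeds $RB_m$. Lemmas~\ref{lem:cert} and~\ref{lem:basic}(a) give $\sum_i\ell_{B_m}(g_i)\ge\ln N$. By Lemma~\ref{lem:basic}(b,c), $V_{b_m}(g)\le b_m/B_m+1/N$.
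\end{itemize}
From now on, sums range over the children that are kept. We may assume $\mu\le5\ln N$, so that $\sum_i\alpha_i\le\beta^{-3}$ and $\eta'\sum_i\alpha_i\le\beta^3$.

\paragraph{Proof of (S1).} In stage $k<m$, the calls to \textsc{Exhaust} cost at most $\beta^{-3}b_k\sum_i\alpha_i\le Rb_k$ in expectation. The inner scouts cost at most $mRb_k\beta^{-3}$. In stage $m$, the inner scouts cost at most $R\beta^{-3}\max_kB_k$. The calls to \textsc{Certify} cost at most $\mu B_m/\beta$ under an OR gate, and at most $2RB_m$ under an AND gate. Thus stage $k$ costs at most $R^{4m+2}b_k=N^\eps b_k$.

\paragraph{Proof of (S2).} If $e=1$, then $g$ is certified. Under an AND gate, $\one\{e=0\}V_{b_m}(\bar g)\le\sum_i\one\{D_i\}V_{b_m}(\bar g_i)$, whose mean is at most $5\beta^4\mu$ by \eqref{eq:and}. Under an OR gate, we may assume that no child was dropped. To certify $\bar g$, a policy must certify a child. On $e=0$, the arrived children contribute at most $\eta'\sum_i\alpha_i$ in expectation. The others contribute at most $b_m/B_m+1/N$, by Lemma~\ref{lem:cert} applied to the induced policies.

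\paragraph{Summaries.} Let $M_{i,k}$ be the record of child $i$ after stage $k$. If the child has not arrived, this is its full history. Otherwise it is the history up to arrival together with the inner scout's $k$th summary. Put $u_{i,k}=\Pb[D_i\mid M_{i,k}]$, so that $u_{i,m}=\one\{D_i\}$.

The child is \emph{reported} at the first stage $k$ such that $u_{i,k}\ge\beta_k$ and either it has arrived or $k=m$. Denote this stage by $\nu_i$, with $\nu_i=\infty$ if there is none. Define
\[
Z_{i,k}=\begin{cases}M_{i,k},&\nu_i\le k,\\ \bot,&\nu_i>k,\end{cases}\qquad Z_k=(Z_{i,k})_i .
\]
Every deviating child is reported, so $Z_m$ determines $e$.

Fix $k<m$. Consider an observer who is told all the records $M_{i,k}$ and then pulls arms with budget $b_k$. Let $p_i$ and $d_i$ be its posterior probabilities of $\{\nu_i<\infty\}$ and of $D_i$.

\begin{Lemma}\label{lem:silent}
Every such observer satisfies $\sum_i\Eb[\one\{\nu_i>k\}\,p_i^2]=O(\zeta\log N)$.
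\end{Lemma}

\begin{proof}
\emph{Step 1: unreported deviations are unpredictable.} We claim that
\begin{equation}\label{eq:step1}
\sum_i\Pb[\nu_i>k,\ d_i\ge2\beta_k]=O(\zeta).
\end{equation}
Suppose first that $i$ has arrived by stage $k$. Given its history up to arrival, the indicator of the event in \eqref{eq:step1} is a $k$-test for its inner scout. On that event $d_i-u_{i,k}\ge\beta_k$. By (S3), these cases contribute at most $\eta'\sum_i\alpha_i/\beta_k\le\beta^2$.

Now suppose that $i$ is waiting after stage $k$. Let $g_i'$ be its residual after stage $k$ and the observer's pulls. We exhibit events $E_i$ with
\begin{equation}\label{eq:exc}
s_k(g_i')\ge d_i-\Pb[E_i\mid\text{observations}],\qquad\sum_i\Pb[E_i]\le\beta^3 .
\end{equation}
Under an OR gate, let $E_i$ be the event that $i$ is waiting after stage $k$ and its remaining processing costs more than $B_k/R$. That processing, cut off at $B_k/R$, can be run on $g'_i$, and it certifies the child on $D_i\setminus E_i$. By the estimates used for (S1), its expected cost summed over $i$ is at most $R^2B_{k+1}=B_k/R^2$. Markov's inequality gives \eqref{eq:exc}.

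Under an AND gate, let $E_i$ be the event that $i$ is waiting after stage $k$, that it deviates, and that an optimal policy of budget $\tau=R^3B_k$ certifies $g_i'$. The first part of \eqref{eq:exc} follows from $\ell_\tau\ge1-V_\tau$. The observer followed by this policy has budget at most $2\tau=2B_{k+1}/R$, so \eqref{eq:and} gives the second part.

By \eqref{eq:exc}, $d_i\ge2\beta_k$ forces $s_k(g_i')\ge\beta_k$, outside events of total probability at most $\beta^3/\beta_k$. But \textsc{Exhaust} has just failed on every waiting child. By Lemma~\ref{lem:exh}(ii), the expected number of waiting children with $s_k(g_i')\ge\beta_k$ is at most $\zeta+1/N$. This proves \eqref{eq:step1}.

\emph{Step 2: predicting a report requires predicting a deviation.} Let $G=\{\nu_i>k,\ \beta_{k+1}p_i>d_i\}$. For $k<j<m$, the event $\nu_i=j$ implies arrival by stage $j$. Given the history up to arrival, $\one\{G,\nu_i=j\}$ is a $j$-test for the inner scout. Hence
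\[
\Pb[D_i,\ G,\ \nu_i=j]\ge\Eb[u_{i,j}\one\{G,\nu_i=j\}]-\eta'\alpha_i\ge\beta_{k+1}\Pb[G,\ \nu_i=j]-\eta'\alpha_i .
\]
The same bound is immediate for $j=m$. Summing over $j>k$ gives
\begin{equation}\label{eq:step2}
\Eb\big[\one\{\nu_i>k\}(\beta_{k+1}p_i-d_i)_+\big]\le m\eta'\alpha_i .
\end{equation}

\emph{Step 3.} By the definition of $\nu_i$, we have $\sum_i\Eb[\one\{\nu_i>k\}p_i]=\sum_i\Pb[k<\nu_i\le m]\le\mu/\beta_{k+1}$. If $d_i<2\beta_k$, then $\beta_{k+1}p_i^2\le2\beta_kp_i+(\beta_{k+1}p_i-d_i)_+$. With \eqref{eq:step1} and \eqref{eq:step2}, the sum in the lemma is therefore at most
\[
O(\zeta)+2\mu\beta_k/\beta_{k+1}^2+m\beta^2=O(\zeta\log N).\qedhere
\]
\end{proof}

\paragraph{Proof of (S3).} Fix $k<m$, $\psi$ and a $k$-test $a$. Condition on the set $A=\{i:\nu_i\le k\}$. The children remain independent. Make each $i\in A$ a block, and put all other children in one more block, the pool.

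We pass from $\psi$ to $\Eb[\psi\mid Z_k]$ one block at a time. For $i\in A$ we average over child $i$ given $M_{i,k}$, and for the pool we average over all its children. This writes $\psi-\Eb[\psi\mid Z_k]$ as a telescoping sum whose intermediate functions lie in $[-1,1]$. To bound the correlation of $a$ with the term of one block, fix all states and coins of the other blocks. Then $a$ becomes a test of that block alone.

For $i\in A$, apply (S3) of the inner scout to the test $a\one\{\nu_i\le k\}$. The correlation is at most $\eta'\alpha_i/\Pb[\nu_i\le k]$. Averaged over $A$, these terms total at most $\eta'\sum_i\alpha_i\le\beta^3$.

For the pool, reveal its records $M_{i,k}$ one by one, run the test, and apply Lemma~\ref{lem:pool} to the variables $Z_{i,m}$. We then average over $A$ and the other blocks. By Jensen's inequality and Lemma~\ref{lem:silent}, the result is $O(\sqrt{\zeta\log N})$.

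All errors in this section are at most $\zeta^{1/3}$, which proves $(\mathrm S_d)$.

\subsection{Preparing a Profile}\label{sec:prep}
We turn to $(\mathrm P_d)$. It suffices to lose $N^{O(\eps)}$ with an absolute implied constant. We make three preparations.

First, we may assume $b_1\le\dots\le b_m$. Otherwise, solve the problem with each budget replaced by the running maximum. Then execute each block of equal budgets within the block's first stage, and quit after that stage if the policy quits anywhere in the block. This multiplies the budgets by at most $m$ and increases no $\sigma_j$.

Second, it suffices to list polylogarithmically many candidate policies that respect the budgets, one of which meets the relaxed profile. We select one by estimating the proxy payoffs and the $\sigma_j$. We may therefore \emph{guess} a bounded number of admissible dyadic parameters. Proxies at depth $d$ are available for negative payoffs because the positive case is proved first.

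Third, we prune the unknown policy that meets the profile, which we call the \emph{comparator}. Put $\gamma_{m+1}=\gamma_1$. Let $H_{m+1}$ be the payoff of a completed history. For a history entering stage $l$, let $H_l=\Eb[H_{l+1}\mid\text{history}]$, where quitting counts as 0. In this backward recursion, reset $H_l$ to 0 whenever it is below $\gamma_l/(4m)$. A history is \emph{live} if $H_l>0$. Each of the indices $2,\dots,m+1$ loses at most $q/(4m)$ in expectation. Hence the empty history is live, with $H_1\ge\gamma_1/2$.

\subsection{Multiplicative Gates}
This section treats an AND gate with the positive payoff and an OR gate with a negative payoff. We introduce a payoff $\chi$ for the comparator, a payoff $\phi_*$ for our policy, and a final scout budget $B_*$.

In the positive case, let $\chi=\phi_*=V_0$ and $B_*=mb_m$.

In the negative case, choose $\tau_0=B2^{-k_0}\in(\gamma_1B/4,\gamma_1B/2]$ with $k_0$ an integer. Running optimal policies with budgets $\tau=\tau_0,2\tau_0,\dots,B$ until one succeeds shows that
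\[
\ell_B\le\tau_0/B+\sum_\tau(2\tau/B)(1-V_\tau).
\]
So for some $\tau$, which we guess, the comparator meets the profile with payoff $\chi=1-V_\tau$ and promises $\gamma_jB/(\tau\cdot O(\log N))$. Rename these promises $\gamma_j$, and perform the pruning for this payoff. Let $B_*=N^{-2\eps}\tau$ and $\phi_*=\ell_{B_*}$. By Lemma~\ref{lem:basic}(b), $\ell_B^{[2\eps]}\ge(\tau/B)\phi_*$.

In both cases it now suffices to meet the relaxed profile with payoff $\phi_*$. Increase $C$ so that $\gamma_1\ge N^{-C}$.

\paragraph{Splitting the gate into a bounded number of parts.} For a set of children, consider the gate restricted to that set. Use $(\mathrm S_d)$ to build a scout for it with slack $N^\eps$ and error $\eta=N^{-\delta}$, where we may assume $\delta<\eps$. Its budgets are $\min(mb_k,B_*)$ for $k<m$, and $B_*$ for $k=m$. The \emph{favorable} event $F$ is $\{e=1\}$ in the positive case and $\{e=0\}$ in the negative case. Put $\delta_1=\eps\delta/(2C+2)$.

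Scan the children, adding them to a current group while the estimate of $\Pb[F]$ stays at least $N^{-\delta_1}$. When child $i$ would violate this, a \emph{break} occurs. We close the current group, make $\{i\}$ a separate \emph{singleton} part, and start a new group. Empty groups are discarded.

Each break gives a set of children with $\Pb[F]\le2N^{-\delta_1}$, and these sets are disjoint. Suppose there are at least $k=\lceil(C+1)/\delta_1\rceil$ breaks. In the positive case, (S2) and Lemma~\ref{lem:basic}(d) give $\gamma_1\le(3N^{-\delta_1})^k$. In the negative case, run the scouts of $k$ of these sets, each cut off at cost $\tau/k$. Markov's inequality and Lemma~\ref{lem:basic}(a) give $\gamma_1\le1-V_\tau(g)\le(3N^{-\delta_1})^k$. Either bound contradicts $\gamma_1\ge N^{-C}$. Thus the number $r$ of parts is bounded by a constant.

For part $v$, let $\chi_v$ be $V_0$ in the positive case and $1-V_{\tau/r}$ in the negative case. Then $\chi\le\prod_v\chi_v$ on every residual.

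\begin{Lemma}\label{lem:split}
There are dyadic numbers $\gamma^v_j\le1$ such that part $v$ can meet $(b_j,\gamma_j^v)_j$ with payoff $\chi_v$, and $\prod_v\gamma_j^v\ge\gamma_j/\mathrm{polylog}\,N$ for all $j$.
\end{Lemma}

\begin{proof}
By backward induction on $l$, we label each live history at index $l$ by a dyadic array $(\gamma_j^v)_{v,\,l\le j\le m+1}$. The residual of part $v$ must be able to meet its row on stages $l,\dots,m$, with expected payoff at least $\gamma_l^v$. We also require
\[
\prod_v\gamma_l^v\ge H_l/\Lambda_l,\qquad \prod_v\gamma_j^v\ge\gamma_j/\Lambda_l\quad(j>l),
\]
where $\Lambda_l$ is polylogarithmic. All entries are then admissible, so there are polylogarithmically many labels.

For $l=m+1$, round each $\chi_v$ down. For $l\le m$, some label at index $l+1$ is reached with a probability $p$ satisfying $p\prod_v\gamma^v_{l+1}\ge H_l/\mathrm{polylog}\,N$. Let $G_v$ be the set of residuals of part $v$ that can meet its row of this label. By Lemma~\ref{lem:basic}(d), part $v$ alone can reach $G_v$ with budget $b_l$ and probability $p_v$, where $\prod_vp_v\ge p$. Let it do so and quit otherwise. Take $\gamma^v_l$ to be $p_v\gamma^v_{l+1}$ rounded down. The later promises survive averaging, and $H_{l+1}\ge\gamma_{l+1}/(4m)$ gives the product bound for $j=l+1$.
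\end{proof}

We guess these numbers and construct a policy for each part. For a singleton, apply $(\mathrm P_{d-1})$ with $\eps/r$ in place of $\eps$. In the negative case we apply it to $\ell_{\tau/r}\ge\chi_v$, whose relaxation is at most $\phi_*$.

\paragraph{Running the scout of a group.} Let $k_*$ be the first index with $mb_{k_*}\ge B_*$. We run the scout's stage $k$ in our stage $k$ for $k<k_*$, and all its remaining stages in stage $k_*$. For $k\ge k_*$ we redefine $Z_k=Z_m$, which makes (S3) trivial for tests of any cost. The index $k_*$ can fail to exist only in the negative case. We then omit the scout's last stage, which cannot lower the expected payoff, by Lemma~\ref{lem:basic}(a). We cut stage $k$ off at cost $N^{3\eps}b_k$, and a cut occurs with probability at most $\eta$.

By (S2), for any rule for quitting between stages,
\begin{equation}\label{eq:ours}
\text{our expected payoff }\phi_*\ \ge\ \Pb[F,\text{ we never quit}]-2\eta .
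\end{equation}
If $\gamma_1^v<\sqrt\eta$, we never quit. The payoff is then at least $N^{-\delta_1}/3$, so we lose a factor of at most $3N^{\delta_1}$ in each promise. Since $\prod_v\gamma_1^v\ge N^{-C-1}$, at most $(2C+2)/\delta$ groups are of this kind. Together they lose $O(N^\eps)$.

Suppose now that $\gamma_1^v\ge\sqrt\eta$. Run the policy of Lemma~\ref{lem:split} on the same arm states as the scout. Let $q_v$ be its expected payoff, and let $I_k$ indicate that it enters stage $k$. Then
\begin{equation}\label{eq:theirs}
q_v\le\Eb[I_m\one\{F\}]+\eta .
\end{equation}
In the positive case this is (S2). In the negative case, the scout cut off at $\tau/r$ can be run on that policy's final residual. It fails to certify only if $e=0$ or it is cut off, and the latter has probability at most $mrN^{-\eps}\le\eta$.

Charge a fee $a_k=\gamma_k^v/(2m)$ for stage $k$. With $Z_0$ constant, define
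\[
A_m=\one\{F\},\qquad A_{k-1}=\big(\Eb[A_k\mid Z_{k-1}]-a_k\big)_+ .
\]
Thus $A_0$ is the optimal stopping value for an agent who sees the summaries. The indicator $I_k$ is computed with budget $mb_{k-1}$, and $I_0=I_1=1$. By (S3),
\[
\Eb[I_k(A_k-a_k)]\le\Eb[I_kA_{k-1}]+\eta\le\Eb[I_{k-1}A_{k-1}]+\eta .
\]
Sum over $k$, and use \eqref{eq:theirs} and $\sum_ka_k\Eb I_k\le q_v/2$. This gives $A_0\ge\gamma_1^v/2-(m+1)\eta$.

An agent who sees the scout's full history can do at least as well. Backward induction with $m$ levels of nested estimates gives an efficient quitting rule within $\eta$ of that agent's optimum. By \eqref{eq:ours}, its expected payoff minus its expected fees is at least $\gamma_1^v/2-O(\eta)>0$. It therefore keeps every promise $\gamma_k^v/(2m)$.

\paragraph{Combining the parts.} Run the policies of all parts stage by stage, and quit when any of them quits. The entry probabilities multiply. The expected payoff is at least the product of the expected payoffs, by Lemma~\ref{lem:basic}(c) in the negative case. The budgets grow by at most $rN^{3\eps}$, and the promises shrink by at most $N^{2\eps}\,\mathrm{polylog}\,N$, as required.

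\subsection{Additive Gates}\label{sec:add}
It remains to treat an OR gate with the positive payoff and an AND gate with a negative payoff. In both cases, on every residual,
\begin{equation}\label{eq:additive}
\tfrac12\min\Big(1,\sum_i\phi(g_i)\Big)\le\phi(g)\le\sum_i\phi(g_i),
\end{equation}
and the same holds for $\phi^{[\eps]}$. We show that suitable prices make coordination between the children unnecessary.

Let $L=\log^2N$, $\Lambda_{m+1}=2$ and $\Lambda_l=L^2\Lambda_{l+1}$. For dyadic $h\le1$, let $W_i^{l,h}$ be the value of the problem in Lemma~\ref{lem:price} for the current residual of child $i$, on stages $l,\dots,m$. Stage $j$ has budget $b_j$ and price $h/(\Lambda_lb_j)$. Its fee is $\gamma_j/\Lambda_l$ if $j>l$ and $\gamma_j>h$, and is 0 otherwise. Let $W_i^{m+1,h}$ be $\phi$ of the residual.

\begin{Lemma}\label{lem:decouple}
Every live history at index $l$ has a dyadic $h\in[H_l,1]$ with $\sum_iW_i^{l,h}\ge h/\Lambda_l$.
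\end{Lemma}

\begin{proof}
For $l=m+1$, round $H_{m+1}$ up and use \eqref{eq:additive}. Let $l\le m$. By induction, each live successor has one of $O(\log N)$ values of $h$. Some value $h'$ therefore occurs with a probability $p$ satisfying $ph'\ge H_l/O(\log N)$. Also $h'\ge\gamma_{l+1}/(4m)$. Write $w_i$ for $W_i^{l+1,h'}$ after stage $l$, and let $x=h'/(L\Lambda_{l+1})$. With probability at least $p$, we have $\sum_iw_i\ge Lx$.

Take any $h\le O(\log N)h'$ and compare the problems $(l,h)$ and $(l+1,h')$ on stages $j>l$. No price or existing fee increases. A new fee can occur only if $j=l+1$ or $\gamma_j\le h'$. The new fees thus total at most $4m^2h'/\Lambda_l\le x/2$.

\emph{Case 1: some $w_i\ge x$ with probability at least $p/2$.} Let $h$ be $H_l$ rounded up. For each child, run the policy induced by the comparator's stage $l$. Continue optimally if $w_i\ge x$, and quit otherwise. The expected charges in stage $l$ total at most $h/\Lambda_l$ over all children. Hence
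\[
\sum_iW_i^{l,h}\ge px/4-h/\Lambda_l\ge h/\Lambda_l .
\]

\emph{Case 2: otherwise.} Now $\sum_i\min(w_i/x,1)\ge L$ with probability at least $p/2$, and $p$ is admissible. By Lemma~\ref{lem:basic}(e), there are separate policies of budget $b_l$ for the children with
\[
\sum_i\Eb[w_i/x-\cost_i/b_l]\ge L\ln2-O(\log N)\ge1 .
\]
Let $h$ be $\max(h',H_l,\gamma_{l+1})$ rounded up. There are then no new fees, and the price of stage $l$ is at most $x/b_l$. Following these policies by optimal continuations gives $\sum_iW_i^{l,h}\ge x\ge h/\Lambda_l$.
\end{proof}

Guess the value $h\ge\gamma_1/2$ of the empty history, and apply Lemma~\ref{lem:price} to every child with a sufficiently large $C$. The returned policies have total proxy payoff at least $N^{-2\eps}h$. Activate each of them independently with a common probability, chosen by estimation so that their total expected proxy payoff $Q$ is within a factor of two of $N^{-3\eps}h$. Their total expected charge is at most $N^\eps Q$. Hence their total expected cost in stage $j$ is at most $\Lambda_1N^\eps Qb_j/h=o(b_j)$.

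Run the activated policies stage by stage, cutting stage $j$ off at $(N^\eps+1)b_j$. Quit after a cut, or when all of them have quit. Let $y_i\in[0,1]$ be the proxy payoff of child $i$ in the uncut process. Let $G_i$ be the event that the \emph{other} children have total proxy payoff at most 1 and spend at most $b_j$ in each stage $j$. This event is independent of $y_i$, and it has probability $1-o(1)$. By \eqref{eq:additive}, our expected payoff satisfies
\[
q\ge\tfrac14\sum_i\Eb[y_i\one\{G_i\}]\ge Q/5 .
\]
If $j=1$ or $\gamma_j\le h$, then $q\ge N^{-4\eps}\gamma_j$. For every other $j$, the fees give $\gamma_j\sigma_j\le\Lambda_1N^\eps Q\le N^{2\eps}q$. The relaxed profile is met, and the proof of Theorem~\ref{thm:ind} is complete.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:net}}\label{sec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the larger of $K$ and a sufficiently large constant. By De Morgan's laws, $\neg f$ is also a tree of depth at most $d$. An \emph{attempt at scale $b$} picks $f$ or $\neg f$ at random and divides all costs by $b$. It then applies $(\mathrm P_d)$ to the current residual, with the positive payoff and the one-stage profile $(1,1/4)$, and spends at most $N^\eps b$ in the original units.

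Let $b_k=2^k\min_ic_i$ and $\alpha=\lceil8N^\eps\rceil$. In round $k=0,1,\dots$, make $2\alpha$ attempts at scale $b_k$, stopping as soon as $f$ is determined. Once $b_k\ge\sum_ic_i$, pull all remaining arms instead. The number of rounds is polynomial in the input length.

Let $J$ be the cost of an optimal policy on the same arm states. If $\Pb[J\le b_k\mid\text{our history}]\ge1/2$, then $V_{b_k}\ge1/4$ for the residual of $f$ or of $\neg f$. An attempt then succeeds with probability at least $1/\alpha$. The other histories have probability at most $2\Pb[J>b_k]$. So an attempt reduces the probability $w$ of being unfinished by at least $(w-2\Pb[J>b_k])/\alpha$. The probability $w_k$ of entering round $k$ therefore satisfies
\[
w_{k+1}\le w_k/4+2\Pb[J>b_k].
\]
Put $S=\sum_kb_kw_k$. Then $S\le b_0+S/2+8\Eb J$, and $b_0\le\OPT$ gives $S\le18\,\OPT$. The expected cost is at most $2\alpha N^\eps S=O(K^{2\eps})\OPT$.

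To cover inaccurate tables, interleave this policy with the cheapest-first policy, which is a $K$-approximation~\cite{kaplan}. Always advance the one whose spending after its next pull is smaller. This costs at most twice as much as the cheaper of the two. Inaccurate tables thus add at most $2K2^{-N}\OPT$. Replacing $\eps$ by $\eps/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $N=K$ and run \textsc{Exhaust}$(V_0,1,K,K^{-\eps})$ with constants $\eps/2$ and $C+1$. Let $q$ be its success probability. By Lemma~\ref{lem:exh}(i,iii), its net reward is at least $(1-K^{-\eps/2})q$. Every policy has budget $K$. By (ii), its conditional net reward at prices $K^\eps c$, given that our policy failed, is at most $K^{-C-1}$. Hence $r^*(K^\eps c)\le q+K^{-C-1}$. Inaccurate tables cost at most $(K+1)2^{-K}$.
\end{proof}

\section{Online Policy}
Now $\theta_i$ and $c_i$ are unknown, and the agent observes the states and costs of the arms that it pulls. It must determine $f$ in every step. As in~\cite{zhou}, it knows a lower bound $c_{\min}>0$ on the mean costs.

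\subsection{Algorithm and Upper Bound}
\begin{algorithm}[ht]
\caption{Learning a nested cascade}\label{alg:online}
\begin{algorithmic}[1]
\State Pull every arm in each of the first $n_0=\lceil2K^4c_{\min}^{-2}\ln(4K^2/c_{\min})\rceil$ steps.
\State Compute the sample means $\hat\theta_i$ and $\hat c_i$, and raise each $\hat c_i$ to $c_{\min}$ if it is smaller.
\State In every later step, run the policy of Theorem~\ref{thm:main} for $(\hat\theta,\hat c)$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:online}
Fix $d$ and $\eps>0$. On trees of depth at most $d$, Algorithm~\ref{alg:online} takes polynomial time per step. For every $T$, its expected total cost is at most
\[
O(K^\eps)\cdot T\cdot\OPT+O\big(K^5c_{\min}^{-2}\log(2K/c_{\min})\big).
\]
\end{Theorem}

\noindent\textbf{Remark:} Applied to $f\vee z$, the theorem bounds the total of missed rewards and costs in a nested CCB problem. The additive term does not depend on $T$. This is consistent with the $\Omega(\log T)$ lower bound of~\cite{zhou}, which concerns the unscaled optimum.

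\subsection{Analysis of the Upper Bound}
The first $n_0$ steps cost at most $Kn_0$. By Hoeffding's inequality, with probability at least $1-c_{\min}/K$, all $2K$ sample means are within $c_{\min}/(2K^2)$ of their expectations. On this event, $\hat c_i$ and $c_i$ agree within a factor of two. Moreover, the two product laws of the states are within total variation distance $c_{\min}/K$.

A step costs at most $K$. Hence the expected cost of any policy in either model is at most twice its expected cost in the other, plus $c_{\min}$. Apply this to the optimal policy and to ours, and use $\OPT\ge c_{\min}$. Each later step then costs $O(K^\eps)\OPT$. The complementary event adds at most $c_{\min}\le\OPT$ per step, which proves Theorem~\ref{thm:online}.

\section{Conclusions}
We showed that AND--OR trees of every fixed depth can be evaluated in polynomial time within a factor $O(K^\eps)$ of the optimal adaptive cost, and we derived guarantees for nested cost-aware cascading bandits. The proof alternates between two tasks: finding rare good or bad news about a subtree, and exhausting the cheap evidence about it. The number of stages and the required precision grow at every level. Removing this growth is the main obstacle to extending the method to unbounded depth.

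\appendix
\section{Proof of Lemma~\ref{lem:basic}}
(a) An optimal policy for $g$ can be run on $g'$, reading known states for free.

(b) Every policy either spends more than $\tau$ or fails to certify, with probability at least $1-V_\tau$. This gives the first bound. The second follows by comparing the two objectives. For the third, use an optimal policy of budget $\tau$.

(c) The upper bound follows by running optimal policies for all the $g_i$. For the lower bounds, a pull of cost $c$ in $g_i$ satisfies $\Eb\ell_B(g_i')\ge\ell_B(g_i)-c/B$. Both $\prod_ix_i$ and $1-\prod_i(1-x_i)$ are affine in each $x_i$, with slope in $[0,1]$. So either function of the current values $x_i=\ell_B(g_i)$, plus the cost so far divided by $B$, is a submartingale. The first function vanishes when the OR is certified, and the second vanishes when the AND is certified. Both are at most 1. Optional stopping gives the claims.

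(d) Let $P_i$ be the best probability of ending in $G_i$ from the current residual, with budget $b$ minus the amount already spent on $g_i$. A pull changes only one $P_i$ and does not increase it in expectation. Hence $\prod_iP_i$ is a supermartingale. It equals 1 if the policy ends in $\prod_iG_i$.

(e) Define the current value $W_i\in[0,1]$ in the same way, for the objective $y_i-(\text{future cost})/b$. A pull of cost $c$ gives $\Eb[1+W_i']\le1+W_i+c/b\le(1+W_i)\exp(c/b)$. Hence $\exp(-\cost/b)\prod_i(1+W_i)$ is a supermartingale. It starts at no more than $\exp(\sum_iw_i)$. It ends at no less than $\exp(-1)\,2^{\sum_iy_i}$, because $W_i\ge y_i$ and $1+y\ge2^y$ on $[0,1]$. Apply Markov's inequality. \qed

\section{Proof of Lemma~\ref{lem:pool}}
We may assume $S\le1/4$. The $\omega_i$ remain independent given the observations. Let $P_i$ be the current posterior law of $Z_i$, and let $p_i$ now denote its current mass outside $\bot$. Each observation changes one $P_i$ and preserves it in expectation. In particular, $\sum_i\Eb p_i^2\le S$ at every stopping time.

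Stop the observer as soon as some $p_i>1/2$. This happens with probability at most $4S$, so it changes the quantity to be bounded by at most $8S$. Initially all $p_i\le1/2$. Hence at most one $p_i$ exceeds $1/2$ when the observer stops.

Let $\Delta$ be the point mass at $\bot$, and define the signed measure
\[
Q_i=P_i\otimes\Delta+\Delta\otimes P_i-\Delta\otimes\Delta .
\]
Then $P_i\otimes P_i-Q_i=(P_i-\Delta)\otimes(P_i-\Delta)$ has total variation norm $4p_i^2$. The norm of $Q_i$ is $2p_i+|1-2p_i|$. This equals 1 if $p_i\le1/2$ and is always at most 3. Put
\[
U=\int\psi(z)\psi(z')\,d\Big(\bigotimes_iQ_i\Big)(z,z').
\]
Replacing every $Q_i$ by $P_i\otimes P_i$ turns $U$ into the square of the posterior mean of $\psi$. Doing so one factor at a time shows that, up to the stopping time,
\[
\big|\Eb[\psi\mid\text{observations}]^2-U\big|\le12\sum_ip_i^2 .
\]
Since $U$ is affine in each $P_i$, it is a martingale. Applying the last bound at the start and at the stopping time shows that the stopped posterior mean has variance at most $24S$. The quantity in the lemma is thus at most $\sqrt{24S}+8S\le9\sqrt S$. \qed

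\section{Proof of Lemma~\ref{lem:price}}
Let $R=N^{\eps/6}$. Suppose $W\ge N^{-C}$, and take a dyadic $w\in(W/2,W]$. Consider an optimal policy. Its expected payoff $q^*$ is at least $w$ and at least its expected charge.

Divide stage $j$ into substages. Substage $k\ge1$ ends just before $\kappa_j\cdot(\text{cost of stage }j)$ would exceed $wR^k$, or when the stage ends. It has budget $\min(b_j,wR^k/\kappa_j)$, and there are $O(1)$ substages. By Markov's inequality, substage $(j,k)$ is entered with probability at most $q^*/\max(a_j,wR^{k-1})$.

Classify completed runs by the number of substages used in each stage. One class carries payoff at least $c'q^*$, for a constant $c'>0$. Give up whenever the run leaves this class. The resulting policy meets a profile with one stage per substage and promises $c'\max(a_j,wR^{k-1})$.

Apply $(\mathrm P_d)$ with loss $R$, and measure the payoff by a proxy with loss $R$ and a much smaller additive error than $w/R^2$. The proxy payoff $q$ is $\Omega(w/R^2)$. Substage $(j,k)$ is entered with probability $O(R^2q)/\max(a_j,wR^{k-1})$ and is charged at most $a_j+wR^{k+1}$. The expected charge is therefore $O(R^4q)$. Merging the substages gives budgets $O(Rb_j)$.

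The algorithm tries every $w$ and every class, enforcing the budgets. It keeps the candidates whose estimated payoff $\hat q$ is at least $N^{-C-\eps}$ and whose estimated charge is at most $R^5\hat q$. It returns one with the largest $\hat q$, if any is kept. \qed

\section{Proof of Lemma~\ref{lem:exh}}
Consider a two-stage problem as in Lemma~\ref{lem:price}. Stage 1 has budget $b$ and price $\beta/(2\lambda)$. Stage 2 has fee $\beta/2$ and price 0. If $s=V_B$, including $B=0$, stage 2 has budget $B$ and the payoff is $V_0$. If $s=\ell_B$, it has budget 0 and the payoff is $\ell_B$. A policy that violates (ii), followed by stage 2 exactly when $s\ge\beta$, shows that $W\ge\beta N^{-C}/2$.

Apply Lemma~\ref{lem:price} to the current residual, with loss $R=N^{\eps/2}$ and a suitably larger constant $C$. If it returns nothing, declare failure. Then (ii) holds.

Otherwise, run stage 1 of the returned policy. Let $y$ be the conditional expected proxy payoff of its continuation, given the history and the decision whether to quit. Then $\Eb y=q$, and the fee gives $\Pb[y>0]\le2Rq/\beta$. Runs with $y<\beta/(4R)$ thus contribute at most $q/2$ to $\Eb y$, so
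\[
\Pb[y\ge\beta/(4R)]\ge q/2 .
\]
Declare success if the estimate of $y$ is at least $\beta/(5R)$. Otherwise repeat from the new residual. We have $y\le s^{[\eps]}$ on the residual, which gives (i).

A repetition has expected cost at most $2\lambda Rq/\beta$. This is at most $4\lambda R/\beta$ times its success probability, and summing over repetitions gives (iii). Each repetition succeeds with inverse-polynomial probability. A polynomial limit on their number is therefore reached with probability at most $\exp(-N)$. \qed

\section{Proof of Lemma~\ref{lem:cert}}
Let $R=N^{\eps/2}$. Run \textsc{Exhaust}$(V_0,1,B,\lambda)$ with loss $R$ for $\lambda=\lambda_0,2\lambda_0,\dots,B$, until one call succeeds. Here $\lambda_0\le BN^{-C}$, and there are $O(\log N)$ calls. Lemma~\ref{lem:exh}(iii) gives the first inequality. Part (ii) for the last call gives the statement about the residual.

After a failure at $\lambda$, the residual has $V_{\lambda/2}\le2/3$. By Lemma~\ref{lem:basic}(b), it has $\ell_B\ge\lambda/(6B)$. By Lemma~\ref{lem:basic}(a), such a failure has probability at most $6B\ell_B(g)/\lambda$. So every call after the first costs at most $12RB\ell_B(g)$ in expectation, while the first costs at most $RBN^{-C}$. The final failure probability is at most $6\ell_B(g)$. This proves the second inequality.

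The left side of that inequality is at least $\ell_B(g)$ and can be estimated. Multiply the estimate by $N^{-\eps}$, subtract $2N^{-C}$ and take the positive part. After adjusting $C$, this is a proxy for $\ell_B$. \qed

\end{document}
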